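# Linear screening of arbitrary computer models under overfitting

Claude

*Autonomous unpublished manuscript*

**Abstract** Linear screening uses $n$ runs of a simulator to keep the $M$ of its $p$ inputs that give the best least squares fit. With the recommended $M=n/\log n$ and ultrahigh dimension, $M\log p$ is much larger than $n$. Irrelevant inputs alone then fit the data almost exactly, and the existing justification of the method fails. We ask whether a deterministic simulator can mislead the method in this regime, and prove that under random sampling no bounded simulator can. The smallest residual sum of squares is asymptotically a penalized loss of the best linear approximation, multiplied by an explicit factor that depends on neither the simulator nor the basis function. Consequently, the best subset retains every input with a non-negligible linear effect. No sparsity, smoothness or continuity is assumed. The conclusion survives rounding of the design to $\exp(CM\log p/n)$ levels when $C$ is large, and fails when $C$ is small.

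**KEY WORDS:** Best linear approximation, best subset regression, large sieve, spurious correlation, sure screening.

## 1 Introduction

Computer simulators often have far more inputs than one can afford runs. Li, Chen, and Xiong (2020) proposed to screen the inputs by ignoring the nonlinearity and choosing the $M$-subset with the smallest residual sum of squares (RSS). For nearly sparse simulators, they showed that every $M$-subset containing the active inputs fits better than every $M$-subset that misses one. Their theorem for random designs takes $M$ fixed. For practical use they point to $M=n/\log n$, following Fan and Lv (2008).

Related guarantees for linear models also require moderate overfitting. The assumptions of Xiong (2014) imply $M\log p=o(n)$, and Xu and Chen (2014) impose similar restrictions. Guo, Zhu, and Fan (2020) weakened the conditions to an identifiability margin, under which any $M$-subset that fits as well as the true submodel contains it. This conclusion cannot hold when irrelevant inputs fit better than the true submodel.

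The fit attainable with irrelevant variables has been studied separately. Fan, Shao, and Zhou (2018) found the distribution of the maximum spurious correlation when $M\log(pn)=o(n^{1/7})$. For Gaussian matrices, Venkataramanan, Joseph, and Tatikonda (2014) and Venkataramanan and Tatikonda (2017) treated sparse regression codes, where $M\log p$ is of order $n$, and Nakanishi-Ohno et al. (2016) gave replica calculations for proportional dimensions. Mulayoff and Michaeli (2019) bounded the dictionary size needed to approximate all or most targets. These results do not say how well a response can be fitted when it is an arbitrary function of the regressors.

That is the situation in a computer experiment, and the difference matters. If $M=n/\log n$ and $\log p=n^\gamma$, the competing subsets leave residuals of size about $\exp(-n^\gamma/\log n)$. Near sparsity allows the minor inputs to change the output by $\eta=n^{-\gamma_1}$, which is vastly larger. For instance, the simulator may equal one of many sparse linear functions exactly, wherever one of them comes within $\eta$ of its main part. Its residuals then have atoms, and calculations for independent noise do not apply. Can the fine structure of a simulator decide which subset wins?

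We show that it cannot displace any input with a non-negligible linear effect, even if the simulator is not sparse at all. We determine the smallest RSS for every bounded measurable simulator and deduce the sure screening property. The main step is a large sieve argument in the space of coefficient vectors. It confines the linear functions that a simulator can imitate at fine scales to a small number of neighborhoods, which are then excluded recursively.

Section 2 defines the penalized loss. Section 3 states the main results, and Section 4 considers other bases and rounded designs. Section 5 discusses limitations. The proofs are in the Appendix.

## 2 Best linear approximation and its penalized loss

Let $y=f(\mathbf x)$, where $f=f_n$ is measurable on $[0,1]^p$ and $|f|\le1$. Expectations refer to uniformly distributed $\mathbf x$. Fix a nonconstant polynomial $b$, standardized so that $u_j=b(x_j)$ has mean zero and variance one. Ordinary linear screening corresponds to $b(x)=\sqrt{12}(x-1/2)$.

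Write $Z_p=\{1,\dots,p\}$, $\beta_0=Ey$ and $\beta_j=E(yu_j)$. The best linear approximation (BLA) of $f$ on $\mathcal B\subset Z_p$ is $\beta_0+\sum_{j\in\mathcal B}\beta_ju_j$. Its mean squared error is
$$L(\mathcal B)=\operatorname{Var}(y)-\sum_{j\in\mathcal B}\beta_j^2.$$
For a set $\mathcal C\subset Z_p$ of candidate inputs, define the penalized loss
$$\Lambda(\mathcal C)=\min_{\mathcal B\subset\mathcal C}L(\mathcal B)\,p^{2|\mathcal B|/n}\in[0,1].$$
The penalty is an opportunity cost. A place in the subset that is spent on a real effect could instead have reduced the RSS by a factor of about $p^{2/n}$ through a chance correlation.

Suppose that $f$ is within $o(1)$ of a function of a fixed set $\mathcal A_0$ of inputs, and that $\log p=o(n)$. Bessel's inequality then gives $\Lambda(\mathcal C)=L(\mathcal C\cap\mathcal A_0)+o(1)$.

## 3 Asymptotic validity of linear screening under overfitting

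Let $\mathbf y$ be the vector of outputs and $\mathbf U=(b(x_{ij}))$. Let $R(\mathcal A)$ be the RSS from regressing $\mathbf y$ on $\mathbf D_{\mathcal A}=(\mathbf 1_n,\mathbf U_{\mathcal A})$. Put
$$R^*(\mathcal C)=\min_{\mathcal A\subset\mathcal C,\ |\mathcal A|=M}R(\mathcal A),\qquad \lambda=\frac{M\log p}{n},\qquad \kappa=\binom pM^{-2/(n-M)}.$$

**Assumption 1.** The $x_{ij}$ are independent and uniform on $[0,1)$.

**Assumption 2.** As $n\to\infty$, we have $\log p/\log n\to\infty$, $\log p=O(n^\gamma)$ for some $\gamma<1$, $M=o(n)$, and $\lambda\to\infty$.

For every such $p$, the choice $M=\lfloor n/\log n\rfloor$ satisfies Assumption 2. Note that $\kappa=e^{-(2+o(1))\lambda}\to0$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\frac{R^*(\mathcal C)}{n\kappa}-\Lambda(\mathcal C)\to0\quad\text{in probability},$$
*uniformly over all measurable $f$ with $|f|\le1$ and all deterministic $\mathcal C\subset Z_p$ with $|\mathcal C|\ge p/2$.*

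**Theorem 2.** *Under Assumptions 1 and 2, fix $\tau>0$. With probability tending to one, uniformly in $f$, every $M$-subset $\mathcal A$ with*
$$R(\mathcal A)\le(1+\tau^2/2)\,R^*(Z_p)$$
*contains all inputs $j$ with $|\beta_j|\ge\tau$. In particular, every best subset contains them.*

The reason for this validity differs from the one for fixed $M$. Suppose that $L(Z_p)$ stays away from zero. A deterministic $M$-subset has RSS $n\{L(\mathcal A)+o_P(1)\}$, because the sample second moment matrix of a sub-Gaussian vector of dimension $o(n)$ is consistent in spectral norm. By Theorem 1, some subset with no input satisfying $|\beta_j|\ge\tau$ has RSS $o_P(n)$. Thus the ordering of all subsets established by Li, Chen, and Xiong (2020) does not extend to this regime. What survives is the ordering of the two minima, with and without a given input, because overfitting shrinks both by the same factor.

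## 4 Use of other basis functions and rounded designs

The two-stage procedure of Li, Chen, and Xiong (2020) screens with a linear and a quadratic basis, and keeps the result with the smaller RSS. The two design matrices have quite different entries: the second distribution is skewed and has an unbounded density. Nevertheless, $\kappa$ does not depend on $b$. By Theorem 1, comparing the two best subsets selects the basis with the smaller $\Lambda(Z_p)$, with probability tending to one, whenever the two values stay apart.

The precision of the design does matter. Divide $[0,1)$ into $Q\ge2$ equal intervals, and let $[x]$ be the midpoint of the interval containing $x$. The *rounded design* uses $[x_{ij}]$ both to run the simulator and to fit the linear model.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\lambda/\log n\to\infty$, and use the linear basis with the rounded design.*

*(i) There is a constant $C$ such that, if $\log Q\ge C\lambda$, Theorems 1 and 2 hold with $\beta_j$ and $\Lambda$ computed from $f([\mathbf x])$.*

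*(ii) If $\log Q\le\lambda/3$ and $f(\mathbf x)=x_1$, then with probability tending to one some best subset omits the first input.*

Rounding changes the $L_\infty$ discrepancy of a $d$-dimensional projection by at most $d/Q$, and part (ii) allows $Q$ to exceed every power of $n$. Hence discrepancy bounds of the kind used for fixed $M$ cannot distinguish the designs for which Theorem 2 holds from those for which it fails.

## 5 Discussion

We have shown that, under random sampling, the $\ell_0$ screening principle remains valid for every bounded simulator when the selected subset nearly interpolates the data. Bounded stochastic simulators are also covered, since their noise can be treated as an input outside $\mathcal C$.

The results concern the least squares criterion. They do not show that a fast algorithm reaches the accuracy required in Theorem 2. They are asymptotic, take $\tau$ fixed, and do not cover polynomial $p$, bounded $\lambda$, or $M$ proportional to $n$. Theorem 3 determines the critical value of $\log Q$ only up to a constant factor.

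## Appendix

### A Notation and two known inequalities

Statements are for sufficiently large $n$. The letter $C$ denotes constants that do not depend on $n$ and may change from line to line. We write $\phi_s$ for the $N(0,s^2)$ density and $E[Y;\mathcal G]$ for $E(Y1_{\mathcal G})$. An event is *likely* if its probability tends to one.

**Small balls** (Rudelson and Vershynin 2015, Corollary 1.4). Let $\boldsymbol\xi$ have independent coordinates with $\sup_zP(|\xi_i-z|\le t)\le\pi$. If $\mathbf P$ is an orthogonal projection of rank $m$, then $P(\|\mathbf P\boldsymbol\xi\|\le t\sqrt m)\le(C\pi)^m$, where $C$ is absolute.

**Suen's inequality** (Janson 1998, Theorem 3). Let indicators $I_i$ be indexed by the vertices of a finite graph. Suppose that any two disjoint families with no edge between them are independent. Put $\mu=\sum_i EI_i$, $D_1=\sum_{\{i,j\}:i\sim j}E(I_iI_j)$ and $D_2=\max_i\sum_{j\sim i}EI_j$. Then
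$$P\Big(\sum_iI_i=0\Big)\le\exp\Big[-\min\Big\{\frac{\mu^2}{8D_1},\frac{\mu}{6D_2},\frac\mu2\Big\}\Big].$$

### B Lemmas

Assumptions 1 and 2 are in force. Here $y$ may be any random variable with $|y|\le1$ defined jointly with $\mathbf x$, and the runs are independent copies of $(\mathbf x,y)$. Let $\|\boldsymbol\theta\|_{(J)}$ be the norm of $\boldsymbol\theta$ after deleting its $J$ largest coordinates in absolute value.

**Lemma 1.** *(i) There is $a\in(0,1/\deg b]$ such that, for all $\boldsymbol\theta$, $\omega$ and integers $J\ge1$,*
$$|Ee^{i\omega\boldsymbol\theta'\mathbf u}|\le\big(1+\omega^2\|\boldsymbol\theta\|_{(J)}^2/J\big)^{-aJ}.$$

*(ii) Let $\|\boldsymbol\theta\|\asymp1$, $\|\boldsymbol\theta\|_\infty\log^3n\to0$ and $0<\delta\le1$. Let $G_{\boldsymbol\theta}$ be the density of $Y=\boldsymbol\theta'\mathbf u+\delta N$, where $N$ is an independent standard normal variable, and put $\nu^2=\operatorname{Var}Y$. Uniformly in $|w|\le\log n$ and $z\in\mathbb R$,*
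$$G_{\boldsymbol\theta}(w)=(1+o(1))\phi_\nu(w),\qquad |G_{\boldsymbol\theta}'(w+z)|\le C(1+|w|)\phi_\nu(w)e^{C|wz|}.$$

*Proof.* (i) For $|t|\le1$ let $\psi_t(\omega)=Ee^{(t+i\omega)u_1}/Ee^{tu_1}$. Uniformly in $t$, its modulus is at most $1-\omega^2/C$ near zero. It stays away from one on compact sets avoiding zero, because $u_1$ has a density. It is $O(|\omega|^{-1/\deg b})$ by van der Corput's lemma (Stein 1993, Chapter VIII). Hence $|\psi_t(\omega)|\le(1+\omega^2)^{-a}$ for small $a$.

Deal the coordinates of $\boldsymbol\theta$, in decreasing order of size, cyclically into $J$ groups. Each group has squared norm at least $\|\boldsymbol\theta\|_{(J)}^2/J$. Applying $\prod(1+t_j)\ge1+\sum t_j$ within the groups proves (i). The bound also holds when each $u_j$ is exponentially tilted with a parameter in $[-1,1]$.

(ii) Put $t=w/\nu^2$ and write $G_{\boldsymbol\theta}(z)=e^{-tz}E(e^{tY})\widetilde G(z)$. Taylor expansion gives $\log Ee^{tY}=t^2\nu^2/2+o(1)$, and shows that $\widetilde G$ has mean $w+o(1)$ and variance $\nu^2+o(1)$. By the tilted form of (i), its characteristic function is bounded by $C(1+\omega^2)^{-2}$. Thus $\widetilde G$ and $\widetilde G'$ are bounded. The central limit theorem and Fourier inversion give $\widetilde G(w)=(2\pi\nu^2)^{-1/2}+o(1)$. Both claims follow. ∎

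**Lemma 2.** *There are constants $c_0,C_0>0$ with the following properties.*

*(i) If $|\mathcal T|=k\le M$, then $\det(\mathbf U_{\mathcal T}'\mathbf U_{\mathcal T})^{1/2}\ge(c_0\sqrt n)^k$ with probability at least $1-e^{-nk}$.*

*(ii) It is likely that, for all $M$-subsets $\mathcal A$, the smallest singular value of $\mathbf D_{\mathcal A}$ is at least $n^{-1}e^{-C_0\lambda}$, and hence at least $1/p$.*

*Proof.* Factoring $b-z$ shows that $\sup_zP(|u_1-z|\le t)\le Ct^a$. By the small ball inequality, the distance $d$ of a column from a fixed subspace of dimension at most $n/2$ satisfies
$$P(d\le t\sqrt n)\le(Ct)^{an/2}.\tag{A.1}$$
Therefore $E(Cd/\sqrt n)^{-an/4}\le2$. The quantity in (i) is the product of the distances of the columns from the spans of their predecessors. Successive conditioning and Markov's inequality bound the failure probability by $2^k(Cc_0)^{ank/4}$, which proves (i).

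For (ii), take $t=e^{-3\lambda/a}$ in (A.1) and use a union bound over at most $Me^{n\lambda}$ choices. It is likely that every column of every $\mathbf U_{\mathcal A}$ has distance at least $t\sqrt n$ from the span of the other columns of $\mathbf D_{\mathcal A}$. Then $\|\mathbf D_{\mathcal A}\mathbf v\|\le1$ implies $|v_j|\le1/(t\sqrt n)$ for every slope, and $|v_0|\le1+C\sum_{j\ge1}|v_j|$ for the intercept. So $\|\mathbf v\|\le n/t$. ∎

The next lemma approximates all targets simultaneously, so the target may depend on the design. The combination of second moments with Suen's inequality follows Venkataramanan, Joseph, and Tatikonda (2014).

**Lemma 3.** *Let $k\le M$, $k/M\to1$ and $s\asymp1$, and fix $\epsilon\in(0,1)$. It is likely that every $\mathbf r\in\mathbb R^n$ with $\|\mathbf r\|^2\le ns^2$ and $\|\mathbf r\|_\infty\le\log n$ has squared distance at most*
$$e^{2\epsilon}ns^2\binom pk^{-2/(n-k)}$$
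*from the span of some $k$ columns of $\mathbf U$.*

*Proof.* First fix $\mathbf r$. Put
$$\delta^2=e^\epsilon s^2\binom pk^{-2/(n-k)},\qquad \Theta=\big[s/\sqrt k,\ s/\sqrt k+1/\sqrt n\big]^k.$$
Then $\delta\to0$, $k\ge n^{1-\gamma}$, and $\|\boldsymbol\theta\|=s+o(1)$ on $\Theta$. Lemma 1(ii) gives, uniformly,
$$\prod_iG_{\boldsymbol\theta}(r_i)=(2\pi s^2)^{-n/2}\exp\{-\|\mathbf r\|^2/(2s^2)+o(n)\}.\tag{A.2}$$
This remains true if $\delta$ is multiplied by a constant.

*The weights.* For a $k$-subset $\mathcal T$, write $\mathbf e=\mathbf r-\mathbf U_{\mathcal T}\boldsymbol\theta$ and $W_{\boldsymbol\theta}=\prod_i\phi_\delta(e_i)/G_{\boldsymbol\theta}(r_i)$, so that $EW_{\boldsymbol\theta}=1$. Let $\mathcal E_{\boldsymbol\theta}$ be the event that the bound in Lemma 2(i) holds and that $\big|\|\mathbf e\|^2/(n\delta^2)-1\big|\le\epsilon/2$. Define
$$W_{\mathcal T}=\frac1{\operatorname{vol}\Theta}\int_\Theta W_{\boldsymbol\theta}1_{\mathcal E_{\boldsymbol\theta}}\,d\boldsymbol\theta.$$
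By (A.2), for fixed $t<1$,
$$E\big[W_{\boldsymbol\theta}\,e^{t\|\mathbf e\|^2/(2\delta^2)}\big]=(1-t)^{-n/2}e^{o(n)}.$$
Also $W_{\boldsymbol\theta}\le(C/\delta)^n=e^{o(nk)}$. Chernoff's bound and Lemma 2(i) therefore give $EW_{\mathcal T}\to1$.

On $\mathcal E_{\boldsymbol\theta}$ we have $W_{\boldsymbol\theta}\le(s/\delta)^ne^{\epsilon n/4+o(n)}$. The $\boldsymbol\theta$ for which this event occurs lie in an ellipsoid of volume at most $(C\delta/\sqrt k)^k$. Since $\operatorname{vol}\Theta=n^{-k/2}$ and $k=o(n)$,
$$W_{\mathcal T}\le(s/\delta)^{n-k}e^{\epsilon n/4+o(n)}\le W^*:=\binom pke^{-\epsilon n/5}.\tag{A.3}$$

*Overlapping subsets.* Let $\mathcal I=\mathcal T\cap\mathcal T'$ have size $\ell\ge1$. Conditioning on the shared columns and applying the Cauchy–Schwarz inequality gives
$$E(W_{\mathcal T}W_{\mathcal T'})\le\sup_{\boldsymbol\theta\in\Theta}\prod_iEh_i^2,\qquad h_i=\frac{G_{\boldsymbol\theta_{\mathcal T\setminus\mathcal I}}(r_i-\xi_i)}{G_{\boldsymbol\theta}(r_i)},\qquad \xi_i=\sum_{j\in\mathcal I}\theta_ju_{ij}.$$
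Here $Eh_i=1$. Put $J=\lceil2/a\rceil$ and $m_0=J+\lceil k/\lambda^2\rceil$.

If $\ell\le k/2$, Lemma 1(ii) and the sub-Gaussian bound for $\xi_i$ give
$$\operatorname{Var}h_i\le C(1+r_i^2)E\big(\xi_i^2e^{C|r_i\xi_i|}\big)\le C(1+r_i^2)\frac\ell k\,e^{Cr_i^2\ell/k}.$$
Hence $\prod_iEh_i^2\le e^{Cn\ell/k}=p^{o(\ell)}$.

If $k/2<\ell\le k-m_0$, Lemma 1(i) and Fourier inversion bound the numerator of $h_i$ by $C\lambda$. With (A.2), this gives $\prod_iEh_i^2\le(C\lambda)^n=p^{o(\ell)}$.

If $\ell>k-m_0$, there are at most $(kp)^{m_0}=e^{o(n)}$ choices of $\mathcal T'$ for each $\mathcal T$, and $E(W_{\mathcal T}W_{\mathcal T'})\le W^*$.

The proportion of pairs with overlap $\ell$ is at most $(k^2/p)^\ell$. Together the three cases give
$$\binom pk^{-2}\sum_{\mathcal T\cap\mathcal T'\ne\emptyset}E(W_{\mathcal T}W_{\mathcal T'})\le p^{-1/2}.\tag{A.4}$$

*All targets.* Let $I_{\mathcal T}=1\{V_{\mathcal T}<W_{\mathcal T}/W^*\}$, with independent uniform variables $V_{\mathcal T}$, and join intersecting subsets by an edge. By (A.3) and (A.4), $\mu\ge e^{\epsilon n/5}/2$ and $D_1\le2\mu^2p^{-1/2}$. Also $D_2\le\mu k^2/p$. Suen's inequality shows that, except with probability $\exp(-p^{1/3})$, some $W_{\mathcal T}$ is positive. Then $\|\mathbf e\|^2\le(1+\epsilon/2)n\delta^2$ for some $\mathcal T$ and $\boldsymbol\theta$.

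Finally, round the coordinates of all admissible $\mathbf r$ toward zero to multiples of $\delta/n$. This leaves at most $p^n$ targets, and $p^n\exp(-p^{1/3})\to0$. The rounding error is $o(\sqrt n\,\delta)$. ∎

We turn to the lower bound. The next lemma is a standard entropy increment argument; compare Tao (2006).

**Lemma 4.** *Let $\bar y=\lfloor ny\rfloor/n$. There is a deterministic $\mathcal H\subset Z_p$ with $|\mathcal H|\le n^3$ such that, whenever $\mathcal T\cap\mathcal H=\emptyset$ and $|\mathcal T|\le M$:*

*(i) $\sum_{j\in\mathcal T}\beta_j^2\le1/n$;*

*(ii) the joint law of $(\bar y,\mathbf x_{\mathcal H})$ and $\mathbf x_{\mathcal T}$ is within $n^{-1/2}$ of the product of their laws in total variation.*

*Proof.* Start with the at most $n^2$ indices satisfying $|\beta_j|\ge1/n$. This ensures (i). As long as some admissible $\mathcal T$ has conditional mutual information $I(\bar y;\mathbf x_{\mathcal T}\mid\mathbf x_{\mathcal H})>1/n$, add it to $\mathcal H$. Each step increases $I(\bar y;\mathbf x_{\mathcal H})$ by more than $1/n$, so there are at most $n\log(2n+1)$ steps. At the end, independence of the inputs and Pinsker's inequality give (ii). ∎

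For the rest of this section assume that $L(Z_p)\ge\sigma_0^2$ for a fixed $\sigma_0>0$, and let $1/p\le\delta\to0$. Let $\mathcal V$ consist of the vectors $\mathbf v=(v_0,\dots,v_p)'$ with $\|\mathbf v\|\le p^2$ and at most $M$ nonzero slopes. Define
$$w(\mathbf v)=y-v_0-\sum_{j\ge1}v_ju_j,\qquad \sigma(\mathbf v)^2=Ew(\mathbf v)^2,\qquad \Phi(\mathbf v)=\prod_{i=1}^n\phi_\delta(w_i(\mathbf v)),$$
where $w_i$ refers to run $i$. The function $\sigma$ is 1-Lipschitz and at least $\sigma_0$. Moreover,
$$\sigma(\mathbf v)\asymp1+\|\mathbf v\|,\qquad Ew(\mathbf v)^4\le C\sigma(\mathbf v)^4.\tag{A.5}$$
Fix an even Schwartz function $K$ whose Fourier transform takes values in $[0,1]$ and equals one on $[-1,1]$. Put $K_\Delta(z)=K(z/\Delta)/\Delta$.

The following lemma shows that $w(\mathbf v)$ has little fine structure unless $\mathbf v$ is near a small set. Inequality (A.7) in its proof is the usual Bessel-type step of the large sieve (Montgomery 1978).

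**Lemma 5.** *For each integer $q\ge1$ there is $C_q$ with the following property. Let $1/p\le\Delta\le h\le p^3$, and let $\Psi$ be a function of one run with $|\Psi|\le1$. There is $\mathcal N\subset\mathcal V$ with $|\mathcal N|\le p^{C_q}$ such that every $\mathbf v\in\mathcal V$ at distance more than $h$ from $\mathcal N$ satisfies*
$$\big|E\big[\Psi\cdot(\phi_\delta-\phi_\delta*K_\Delta)(w(\mathbf v))\big]\big|\le C_qh^{-1}(\Delta/h)^q.\tag{A.6}$$

*Proof.* The left side of (A.6) is at most
$$\frac1{2\pi}\int_{|\omega|\ge1/\Delta}e^{-\delta^2\omega^2/2}\,\big|E\Psi e^{i\omega w(\mathbf v)}\big|\,d\omega.$$
Take $J\ge(q+1)/a$. Call two vectors *far* if the slopes of their difference have $\|\cdot\|_{(J)}\ge h/4$. Let $\mathbf v_1,\dots,\mathbf v_N$ be pairwise far. The output $y$ cancels from $w(\mathbf v_l)-w(\mathbf v_m)$. The Cauchy–Schwarz inequality and Lemma 1(i) therefore give
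$$\frac1N\sum_l\big|E\Psi e^{i\omega w(\mathbf v_l)}\big|\le\frac1N\Big(\sum_{l,m}\big|Ee^{i\omega\{w(\mathbf v_l)-w(\mathbf v_m)\}}\big|\Big)^{1/2}\le N^{-1/2}+C|h\omega|^{-q-1}.\tag{A.7}$$
So the average over $l$ of the left side of (A.6) is at most $\delta^{-1}N^{-1/2}+C'h^{-1}(\Delta/h)^q$. If all the $\mathbf v_l$ violate (A.6) with constant $C'+1$, it follows that $N\le p^{8q+8}$.

Choose a maximal pairwise far family of violators. Every violator is within $h/4$ of a member of this family plus a vector of norm at most $2p^2$ supported on the intercept and $J$ slopes. Vectors of the latter kind are covered by $p^{O(J)}$ balls of radius $h/4$. Thus $p^{O(1)}$ balls of radius $h/2$ cover all violators. Form $\mathcal N$ by choosing one violator from each ball that contains one. ∎

**Lemma 6.** *For each $\epsilon>0$ there is $\rho\in(0,1/8]$ with the following property. Given a deterministic $\mathcal N_0\subset\mathcal V$ of size $e^{o(n)}$, there is a likely event $\mathcal G$ such that*
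$$E[\Phi(\mathbf v);\mathcal G]\le\{\epsilon/\sigma(\mathbf v)\}^n$$
*whenever $\mathbf v\in\mathcal V$ and $\|\mathbf v-\mathbf c\|\le\rho\sigma(\mathbf c)$ for some $\mathbf c\in\mathcal N_0$.*

*Proof.* By (A.5) and the Paley–Zygmund inequality, there is $\alpha>0$ such that $P\{|w(\mathbf c)|\ge\sigma(\mathbf c)/2\}\ge2\alpha$ for all $\mathbf c$. Put $q=\lceil4/\alpha\rceil$. The constants below do not depend on $\rho$.

*A tree of centers.* Define generations $\mathcal N_t$ recursively. For $\mathbf c\in\mathcal N_t$ write
$$\zeta=\rho^{2^t},\qquad \sigma=\sigma(\mathbf c),\qquad h=\zeta^2\sigma/2,\qquad \Delta=\zeta^3\sigma.$$
Let $\Psi=1$ if $|w(\mathbf c)|\ge\sigma/2$, and $\Psi=\zeta^q$ otherwise. If $\Delta>\delta$, the children of $\mathbf c$ are the points supplied by Lemma 5. If $\Delta\le\delta$, it has no children. The children of all members of $\mathcal N_t$ form $\mathcal N_{t+1}$.

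There are $O(\log\log p)$ generations, and hence $e^{o(n)}p^{O(\log\log p)}=e^{o(n)}$ centers. Let $\mathcal G$ be the event that, for every center $\mathbf c$, at least $\alpha n$ runs satisfy $|w_i(\mathbf c)|\ge\sigma(\mathbf c)/2$. It is likely by Hoeffding's inequality.

*Descent.* The given $\mathbf v$ satisfies
$$\|\mathbf v-\mathbf c\|\le\zeta\sigma,\qquad\delta\le\zeta\sigma\tag{A.8}$$
at a center of generation zero. Suppose that (A.8) holds at $\mathbf c$ and that $\mathbf v$ is within $h$ of a child $\mathbf c'$. Then $\sigma(\mathbf c')\ge\sigma/2$, so (A.8) holds at $\mathbf c'$ with $\zeta^2$ in place of $\zeta$. Continue until there is no such child.

*The final center.* Put $F=\phi_\delta*K_\Delta$ if $\Delta>\delta$, and $F=\phi_\delta$ otherwise. With $\Delta_1=\max(\Delta,\delta)\in[\zeta^3\sigma,\zeta\sigma]$, we have
$$|F(z)|\le C\Delta_1^{-1}(1+|z|/\Delta_1)^{-q-1}.$$
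Thus $|F|\le C/(\zeta^3\sigma)$ everywhere, and $|F(z)|\le C\zeta^q/\sigma$ for $|z|\ge\sigma/4$. If $\Psi=1$ and $|w(\mathbf v)|<\sigma/4$, then $|w(\mathbf v)-w(\mathbf c)|>\sigma/4$. By (A.8) and the sub-Gaussian moment bound, this has probability at most $C\zeta^q$. Consequently $E\{\Psi|F(w(\mathbf v))|\}\le C\zeta^{q-3}/\sigma$. Using (A.6) when $\Delta>\delta$, we obtain
$$E\{\Psi\phi_\delta(w(\mathbf v))\}\le C\zeta^{q-3}/\sigma.$$
On $\mathcal G$ the product of $\Psi$ over the runs is at least $\zeta^{q(1-\alpha)n}$. Independence of the runs now gives
$$E[\Phi(\mathbf v);\mathcal G]\le(C\zeta^{q\alpha-3}/\sigma)^n\le(C\rho/\sigma)^n.$$
Since $\sigma(\mathbf v)\le2\sigma$, a small $\rho$ completes the proof. ∎

**Lemma 7.** *(i) There are a constant $C_1\ge1$ and a likely event $\mathcal G$ such that*
$$E[\Phi(\mathbf v);\mathcal G]\le\{C_1/(1+\|\mathbf v\|)\}^n\qquad\text{for all }\mathbf v\in\mathcal V.$$

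*(ii) For fixed $\epsilon,C_2>0$, the event can be chosen so that also*
$$E[\Phi(\mathbf v);\mathcal G]\le e^{\epsilon n}\{2\pi eL(\mathcal A)\}^{-n/2}$$
*whenever the slopes of $\mathbf v\in\mathcal V$ are supported on an $M$-subset $\mathcal A$ with $|\mathcal A\cap\mathcal H|\le C_2n/\log p$.*

*Proof.* (i) Take $\rho$ from Lemma 6 with $\epsilon=1$. For each $t=2^j\sigma_0\le2p^2$, $j\ge0$, apply Lemma 5 with $\Psi=1$, $q=1$ and $\Delta=h=\rho t/2$. Let $\mathcal N_0$ be the union of the resulting sets. Suppose that $t\le\sigma(\mathbf v)<2t$. Either (A.6) gives $E\phi_\delta(w(\mathbf v))\le C/t$, or $\|\mathbf v-\mathbf c\|\le h\le\rho\sigma(\mathbf c)$ for some $\mathbf c\in\mathcal N_0$. Use independence of the runs in the first case and Lemma 6 in the second, together with (A.5).

(ii) By (i) and $L(\mathcal A)\le1$, we may assume that $\|\mathbf v\|\le C$. Now take $\rho$ from Lemma 6 with its $\epsilon$ equal to $1/5<(2\pi e)^{-1/2}$. Since $\sigma(\mathbf v)^2\ge L(\mathcal A)$, every vector covered by that lemma satisfies (ii).

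Let $\boldsymbol\theta$ consist of the slopes of $\mathbf v$ that lie outside $\mathcal H$ and have absolute value less than $1/\log n$. Obtain $\mathbf c$ from $\mathbf v-\boldsymbol\theta$, and $s$ from $\|\boldsymbol\theta\|$, by rounding toward zero to multiples of $1/n$. The number of possible pairs $(\mathbf c,s)$ is
$$n^{O(n/\log p)}p^{O(\log^2n)}=e^{o(n)}.$$
By (A.5) and Hoeffding's inequality, for a large constant $A$ it is likely that all these $\mathbf c$ satisfy
$$\frac1n\sum_i\min\{w_i(\mathbf c)^2,A\}\ge e^{-\epsilon}\sigma(\mathbf c)^2.\tag{A.9}$$
Include this event in $\mathcal G$.

For each pair with $s>\rho\sigma_0/2$, let $\Psi=\exp[\min\{w(\mathbf c)^2,A\}/(2s^2)]$, which is bounded by a constant. Apply Lemma 5 to the normalized $\Psi$ with $q=1$, $h=\rho\sigma_0$ and a small constant $\Delta$. Put all the resulting points, and all the vectors $\mathbf c$, into $\mathcal N_0$. Lemma 6 covers the $\mathbf v$ with $s\le\rho\sigma_0/2$ and those for which (A.6) fails. For the remaining $\mathbf v$, uniformly,
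$$\begin{aligned}
E\{\Psi\phi_\delta(w(\mathbf v))\}&\le E\{\Psi K_\Delta(w(\mathbf c)-\boldsymbol\theta'\mathbf u)\}+C\Delta+o(1)\\
&=E\{\Psi\cdot(K_\Delta*\phi_s)(w(\mathbf c))\}+C\Delta+o(1)\\
&\le(2\pi s^2)^{-1/2}+C'\Delta+o(1),
\end{aligned}$$
where $C$ and $C'$ do not depend on $\Delta$.

The first line uses (A.6), $\delta\to0$ and $\|\mathbf v-\mathbf c-\boldsymbol\theta\|\to0$. For the second, the integrand is a bounded Lipschitz function of $(w(\mathbf c),\boldsymbol\theta'\mathbf u)$. We may therefore replace $y$ by $\bar y$ and pass to the product law of Lemma 4(ii), with $\mathcal T=\mathcal A\setminus\mathcal H$. Under that law, $\boldsymbol\theta'\mathbf u$ is independent of $w(\mathbf c)$ and asymptotically $N(0,s^2)$. The third line uses $\|K_\Delta*\phi_s-\phi_s\|_\infty\le C\Delta$ and the definition of $\Psi$.

For small $\Delta$, the last line is at most $e^{\epsilon/2}(2\pi s^2)^{-1/2}$. Independence and (A.9) then give
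$$E[\Phi(\mathbf v);\mathcal G]\le\Big[\frac{e^{\epsilon/2}}{\sqrt{2\pi s^2}}\exp\Big\{-\frac{e^{-\epsilon}\sigma(\mathbf c)^2}{2s^2}\Big\}\Big]^n.$$
Maximize over $s$ and use $\sigma(\mathbf c)^2\ge L(\mathcal A)$. ∎

### C Proofs of theorems

*Proof of Theorem 1.* It suffices to treat an arbitrary sequence of $f$ and $\mathcal C$, and we may pass to subsequences. Replacing $p$ by $|\mathcal C|$ changes $\kappa$ by a factor $1+o(1)$. It has the same effect on the penalty of any set of size $o(n)$, and the next paragraph shows that only such sets matter. The lemmas allow $y$ to depend on the discarded inputs, so we may assume that $\mathcal C=Z_p$. Write $\Lambda=\Lambda(Z_p)$.

Let $\mathcal B_0$ index the $\lceil\log n\rceil$ largest $|\beta_j|$, $j\ge1$. If $L(\mathcal B_0)\to0$, then $\Lambda\to0$, and we put $\mathcal B=\mathcal B_0$. Otherwise we may assume that $L(\mathcal B_0)$ stays away from zero. We claim that $L(Z_p)$ then does too. If it tended to zero, $\sum_{j\notin\mathcal B_0}\beta_ju_j$ would be asymptotically normal with variance bounded below, since its coefficients tend to zero. The full BLA would then exceed 2 in absolute value with probability bounded below. As $|y|\le1$, this contradicts $L(Z_p)\to0$. In this second case, let $\mathcal B$ attain $\Lambda$. In both cases,
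$$|\mathcal B|\log p=O(n),\qquad L(\mathcal B)p^{2|\mathcal B|/n}=\Lambda+o(1).\tag{A.10}$$

*Upper bound.* Let $\mathbf r$ be the vector of residuals from the BLA on $\mathcal B$. Its entries are independent and uniformly sub-Gaussian. It is therefore likely that $\|\mathbf r\|^2\le n\{L(\mathcal B)+\epsilon\}$ and $\|\mathbf r\|_\infty\le\log n$. Put $k=M-|\mathcal B|$, so that $k/M\to1$. By (A.10) and $\binom pk\ge\binom pMp^{-|\mathcal B|}$,
$$\binom pk^{-2/(n-k)}\le\kappa\,p^{2|\mathcal B|/n}e^{O(M/n)}.$$
Add to $\mathcal B$ the $k$ inputs supplied by Lemma 3, and enlarge the union to size $M$ if necessary. It is likely that
$$R^*(Z_p)/(n\kappa)\le(1+o(1))\,e^{2\epsilon}\{L(\mathcal B)+\epsilon\}\,p^{2|\mathcal B|/n}.$$
Since $\epsilon$ is arbitrary, (A.10) proves the upper bound.

*Lower bound.* There is nothing to prove if $\Lambda\to0$, so let $L(Z_p)\ge\sigma_0^2>0$. Put $\delta^2=e^{-4\epsilon}\kappa\Lambda$ and $d=n-M-1$. Then $1/p\le\delta\to0$, and
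$$\delta^d=\binom pM^{-1}\Lambda^{n/2}e^{-2\epsilon n+o(n)}.\tag{A.11}$$
Let $\mathcal G$ be the intersection of the events in Lemmas 2(ii) and 7, with $C_2$ chosen below. For an $M$-subset $\mathcal A$, integration over its $M+1$ coefficients gives
$$\int\Phi(\mathbf v)\,d\mathbf v=\frac{(2\pi\delta^2)^{-d/2}\exp\{-R(\mathcal A)/(2\delta^2)\}}{\det(\mathbf D_{\mathcal A}'\mathbf D_{\mathcal A})^{1/2}}.$$
The denominator is at most $(C\sqrt n)^{M+1}$ by Hadamard's inequality. On $\mathcal G$, the normalized integrand is a normal density with second moment at most $2np^2$. Hence at least half of the integral comes from $\mathcal V$.

Write $m=|\mathcal A\cap\mathcal H|$. Put $a_{\mathcal A}=e^\epsilon\{2\pi eL(\mathcal A)\}^{-1/2}$ if $m\le C_2n/\log p$, and $a_{\mathcal A}=C_1$ otherwise. By Lemma 7, the expectation on $\mathcal G$ of the integral over $\mathcal V$ is at most
$$\int_{\mathbb R^{M+1}}\min\Big\{a_{\mathcal A},\frac{C_1}{1+\|\mathbf v\|}\Big\}^nd\mathbf v\le a_{\mathcal A}^n\,(C/\sqrt M)^{M+1}.$$
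Since $M=o(n)$, Markov's inequality gives
$$P\{R(\mathcal A)\le n\delta^2,\ \mathcal G\}\le\delta^d(2\pi ea_{\mathcal A}^2)^{n/2}e^{o(n)}.\tag{A.12}$$

The proportion of $M$-subsets with a given $m$ is at most $(n^4/p)^m$. If $m\le C_2n/\log p$, this is $p^{-m}e^{o(n)}$, and Lemma 4(i) gives
$$L(\mathcal A)^{-n/2}\le C\,L(\mathcal A\cap\mathcal H)^{-n/2}\le C\,\Lambda^{-n/2}p^m.$$
By (A.11), these subsets contribute at most $e^{-\epsilon n+o(n)}$ to the sum of (A.12). For larger $m$, the proportion is at most $e^{-C_2n/2}$. Those subsets contribute at most $e^{-n}$ once $C_2$ is large in terms of $C_1$. Therefore it is likely that $R^*(Z_p)>e^{-4\epsilon}n\kappa\Lambda$. ∎

*Proof of Theorem 2.* Adding $j$ to a set that attains $\Lambda(Z_p\setminus\{j\})$ shows that
$$\Lambda(Z_p)\le p^{2/n}\{\Lambda(Z_p\setminus\{j\})-\beta_j^2\}.$$
If $|\beta_j|\ge\tau$, Theorem 1 therefore gives
$$R^*(Z_p\setminus\{j\})/(n\kappa)\ge\Lambda(Z_p)+\tau^2-o_P(1).$$
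Since $\Lambda(Z_p)\le1$, it also gives
$$(1+\tau^2/2)R^*(Z_p)/(n\kappa)\le\Lambda(Z_p)+\tau^2/2+o_P(1).$$
A union bound over the at most $\tau^{-2}$ such inputs completes the proof. ∎

*Proof of Theorem 3.* (i) Apply Theorem 1 to the simulator $f([\mathbf x])$ with unrounded regressors. The outputs are the same as for the rounded design. Rounding the regressors changes each $\mathbf D_{\mathcal A}$ by at most $Cn/Q$ in spectral norm. By Lemma 2(ii), it is likely that for every $\mathcal A$, each unit vector in either column space is within $Cn^2e^{C_0\lambda}/Q$ of the other space. The same bound then applies to the change in $\{R(\mathcal A)/n\}^{1/2}$. It is $o(\sqrt\kappa)$ if $\log Q\ge(C_0+3)\lambda$. Thus Theorem 1, and with it Theorem 2, carries over.

(ii) We use a pigeonhole argument familiar from the study of dependent columns in discrete matrices; see Ferber et al. (2023). Put $m=\lfloor M/2\rfloor$ and $N=\lfloor p/n\rfloor$. A sum of $m$ rounded columns has at most $(mQ)^n\le e^{(1/3+o(1))n\lambda}$ possible values, whereas $\binom Nm=e^{(1/2+o(1))n\lambda}$. Among any $N$ columns, two distinct $m$-subsets therefore have the same sum. So one of these columns lies in the span of fewer than $M$ others.

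It follows that fewer than $N$ of the $p$ columns lack this property. By exchangeability, the first column lacks it with probability at most $1/n$. When it has the property, some $M$-subset of $\{2,\dots,p\}$ has zero RSS and is a best subset. ∎
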